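# The Glauber dynamics for colourings of planar graphs: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the threshold for polynomial mixing of the Glauber dynamics on $k$-colourings of $n$-vertex planar graphs at maximum degree $\Delta\sim 2k\ln k$. For each $\epsilon>0$ and all sufficiently large $k$, the mixing time is $n^{O_\epsilon(1)}$ on *every* planar graph with $\Delta\le(2-\epsilon)k\ln k$. This is asymptotically twice the degree at which vertices of trees freeze. For each $k\ge4$, some planar graphs with $\Delta\le 2k\ln k+26k$ require time $e^{\Omega_k(\sqrt n)}$, which answers a question of Lucier, Molloy and Peres. The upper bound combines a recursive block decomposition with a loop expansion that converges under every colouring of a suitably chosen boundary.

## 1 Introduction

The Glauber dynamics samples a proper $k$-colouring of a graph by repeatedly recolouring a random vertex. It is the simplest Markov chain for this task, and its mixing time is closely tied to phase transitions of the antiferromagnetic Potts model. On general graphs of maximum degree $\Delta$, it needs $k\ge\Delta+2$ even to be ergodic. Recent preprints establish polynomial mixing throughout that range (see [19]).

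Sparse graphs can do with far fewer colours. On complete trees of fixed degree, three colours give polynomial mixing, by a result of Berger et al. [1]. Lucier, Molloy and Peres [18] proved the bound $n^{O(1+\Delta/(k\log\Delta))}$ for all trees and all $k\ge3$. Complete trees attain it, up to the constant in the exponent [7]. Tetali, Vera, Vigoda and Yang [20] showed that the complete tree begins to slow down at $k\sim\Delta/\ln\Delta$. Below this point a typical vertex of degree $\Delta$ is *frozen*: its neighbours use every colour other than its own.

For planar graphs, Hayes, Vera and Vigoda [10] proved polynomial mixing when $k>100\Delta/\log\Delta$ and $\Delta$ is large. Their argument relies on most vertices having many available colours. Since freezing does not prevent polynomial mixing on trees, it was asked in [18] whether some fixed number of colours suffices for planar graphs of every constant degree. Guo and Zhang [8] recently showed that approximately counting $k$-colourings of planar graphs is NP-hard for all $k\ge4$, when the degree is unrestricted.

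Our main result is that planar graphs continue to mix in polynomial time well into the frozen regime.

**Theorem 1.1.** *For every $\epsilon>0$ there are $C$ and $k_0$ such that the following holds for $k\ge k_0$. On any planar graph with $n\ge2$ vertices and maximum degree at most $(2-\epsilon)k\ln k$, the Glauber dynamics on $k$-colourings mixes in time at most $n^C$.*

The constant 2 cannot be improved, and the question of [18] has a negative answer. The *codegree* of two vertices is their number of common neighbours.

**Theorem 1.2.** *For every $k\ge4$ there are $c>0$ and arbitrarily large bipartite planar graphs, with maximum degree at most $2k\ln k+26k$ and all codegrees at most $\frac13k\ln k+5k$, on which the Glauber dynamics is ergodic and has mixing time at least $e^{c\sqrt n}$.*

Thus the planar threshold is $k=(\frac12+o(1))\Delta/\ln\Delta$. When codegrees are smaller than in Theorem 1.2, our proof goes further and recovers the bound that [18] obtained for trees.

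**Theorem 1.3.** *For every $\epsilon>0$ there are $\delta>0$, $C$ and $k_0$ such that the following holds for $k\ge k_0$ and $k\le\Delta\le k^{1+\delta}$. On any planar graph with $n\ge2$ vertices, maximum degree at most $\Delta$ and all codegrees at most $(\frac13-\epsilon)k\ln k$, the Glauber dynamics mixes in time at most $n^{C(1+\Delta/(k\ln\Delta))}$.*

This covers, for example, planar graphs without 4-cycles in that range of degrees. The constant $\frac13$ is sharp by Theorem 1.2, and complete trees show that the exponent has the right order.

Here is the reason for the constant 2. Two vertices with $m$ common neighbours of low degree gain a factor of about $e^{m/k}$ by taking the same colour. In a planar graph, almost every such common neighbour serves just one pair. So a large monochromatic set gains at most about $e^{\Delta/2k}$ per vertex, and it loses a factor of $k$ per vertex in entropy. These balance at $\Delta=2k\ln k$.

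Three things stand between this calculation and a proof. First, small sets can be monochromatic with high probability even below the threshold. Such a set then acts as a single common neighbour, which creates attraction between further pairs. We deal with this by grouping vertices into *cells* of bounded size. Second, a block decomposition fixes the colours on a boundary, and a bad boundary can tip the balance towards a monochromatic phase. We therefore use only boundaries that are *closed*, meaning that they have absorbed every set that they attract too strongly. Third, vertices are frozen. Here we follow the strategy used on trees: we accept a large loss at each level of a recursion, and arrange that there are only $O(1+\log n/\log k)$ levels.

The recursion is modelled on [1, 18] and on the level sets of [10], and its last step is a covariance estimate in the style of Lu and Yau [17]. The closure operation is borrowed from predimension arguments such as Hrushovski's [11]. Our expansion is a loop series in the sense of Chertkov and Chernyak [2], which we control by a variant of Kesten's method for counting lattice animals [13]. The lower bound uses a standard parallel-path gadget, as in [8], and a Peierls bottleneck, as in [21].

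Section 2 collects background, and Section 3 introduces cells and closed sets. Theorems 1.1 and 1.3 are proved in Section 4, and Theorem 1.2 in Section 5. Appendix A establishes the expansion, and Appendix B contains the proofs for Section 3.

## 2 Preliminaries

### 2.1 Glauber dynamics

Let $\Omega$ be the set of proper $k$-colourings of $G=(V,E)$, and let $\mu$ be uniform on $\Omega$. As in [18], we work with the continuous-time Metropolis chain. It jumps at rate $1/k$ between any two proper colourings that differ at one vertex. Its Dirichlet form is
$$\mathcal E(f)=\frac1{k|\Omega|}\sum_{\{\sigma,\eta\}}(f(\sigma)-f(\eta))^2,$$
where the sum is over such pairs.

### 2.2 Mixing time

The mixing time $t_{\rm mix}$ is the first time at which the chain is within total variation distance $1/4$ of $\mu$ from every starting state. The relaxation time $t_{\rm rel}$ is the least constant with $\mathrm{Var}_\mu f\le t_{\rm rel}\,\mathcal E(f)$ for all $f$. It is standard [15] that
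$$t_{\rm rel}\ln2\le t_{\rm mix}\le(2+n\ln k)\,t_{\rm rel}.\tag{1}$$
Passing to discrete time or to the heat-bath chain changes $t_{\rm rel}$ by a factor of at most $nk$, and does not affect our theorems.

### 2.3 Two standard tools

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the corresponding operator norm of a matrix.

**Lemma 2.1** (Lipton and Tarjan [16]). *For $t\ge1$, every planar graph on $s$ vertices has a set of at most $s/t$ vertices whose removal leaves components of size $O(t^2)$.*

**Lemma 2.2** (Wu [22]; see also Hayes [9]). *Let $\nu\propto e^{\Phi}$ be a positive probability measure on a finite product space. Let $J$ be a symmetric nonnegative matrix with $\|J\|\le1$. Suppose that for $i\ne j$, every mixed second difference of $\Phi$ in coordinates $i,j$ has absolute value at most $J_{ij}$. Then*
$$\mathrm{Var}_\nu f\le2\sum_i\mathbb E_\nu\mathrm{Var}(f\mid\text{all coordinates except }i).$$

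Indeed, the Dobrushin influence of $j$ on $i$ is at most $J_{ij}/4$. The cited result gives the inequality with constant $1/(1-\rho)$, where $\rho<1$ is the spectral radius of the influence matrix.

### 2.4 Constants

Except in Section 5, $G$ satisfies the hypotheses of Theorem 1.1 or Theorem 1.3. In the former case we set $\Delta=(2-\epsilon)k\ln k$. We may assume $\epsilon\le1/10$, and we put
$$\alpha=\epsilon/5,\qquad r=\lceil1/\alpha\rceil,\qquad\theta=\alpha/100,\qquad\delta=\theta/100,\qquad N=\lceil\sqrt k\,\rceil.$$
We take $k$ large in terms of $\epsilon$, so that $k\le\Delta\le k^{1+\delta}$ in both cases. Implied constants, and the letter $C$, depend only on $\epsilon$. The letter $K$ stands for a quantity of the form $\exp(C(\ln k+\Delta/k))$. Both $C$ and $K$ may change from one occurrence to the next.

## 3 Cells and Closed Sets

This section sets up the combinatorial structure used in the recursion. All proofs are in Appendix B.

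### 3.1 Cells

Consider a partition of $V$ into *cells*. We write $x,y,z$ for cells and $u,v$ for vertices. Let $\deg_x(u)$ be the number of neighbours of $u$ in $x$. For $u\ne v$, and for $y\ne z$, define
$$\kappa_x(u,v)=\min\{\deg_x(u),\deg_x(v)\},\qquad\kappa(u,v)=\sum_x\kappa_x(u,v),\qquad\kappa_x(y,z)=\sum_{u\in y,\,v\in z}\kappa_x(u,v).$$
When all cells are singletons, $\kappa$ is the codegree. A pair $uv$ is *strong* if $\kappa(u,v)\ge k^{1-\theta}$. Let $G^+$ be $G$ with all strong pairs added as edges.

We define two simple graphs on the cells. Two cells are adjacent in $\Gamma$ if an edge of $G$ joins them, and adjacent in $H$ if a strong pair joins them. For a set $S$ of cells, $d_S(x)$ is the number of $\Gamma$-neighbours of $x$ in $S$. The attraction along an edge $yz$ of $H$ is measured by
$$\lambda(y,z)=\frac1{k\ln k}\sum_x\kappa_x(y,z).$$
We write $\lambda(S)$ for the sum of $\lambda$ over the edges of $H[S]$.

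The partition is *admissible* if:

1. each cell has at most $r$ vertices and is connected by the strong pairs inside it; and
2. there are disjoint sets of cells $D_1,\dots,D_N$ such that, for each $i$, deleting the cells of $D_i$ from $G^+$ leaves a planar graph.

The second condition is a form of fractional fragility [3]. It lets us treat $\Gamma\cup H$ as if it were planar.

**Claim 3.1.** *For an admissible partition and any set $S$ of cells, the following hold.*

*(a) The number $e(S)$ of edges of $\Gamma\cup H$ inside $S$ is at most $4|S|$. Hence $\Gamma$ has an orientation with outdegrees at most 8, and its adjacency matrix $A$ satisfies $\|A\|\le C\sqrt\Delta$.*

*(b) The maximum degree of $H$ is at most $k^{2\theta}$.*

*(c) $\sum_{x:\,d_S(x)\ge3}d_S(x)\le C|S|$.*

*(d) At most $Ck^{1-\theta}|S|$ cells have exactly two $\Gamma$-neighbours in $S$, with these two not adjacent in $H$.*

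*(e) For $1\le t\le N/2$, one can remove at most $|S|/t$ cells from $(\Gamma\cup H)[S]$ so that every remaining component has at most $Ct^2$ cells.*

**Proposition 3.2.** *There is an admissible partition such that every nonempty set $S$ of cells satisfies*
$$\lambda(S)\le(1-\alpha)(|S|-1).\tag{2}$$

Fix such a partition, and an orientation of $\Gamma$ as in Claim 3.1(a).

### 3.2 Closed sets

We need two more measures of the interaction within a set. Their precise form matters only in the appendices.

A *route* is a walk in which each step is labelled as a $\Gamma$-step or an $H$-step, and follows an edge of that graph. Its first step must be a $\Gamma$-step. Its *type* is $(i,j)$ if it has $i$ $\Gamma$-steps and $j$ $H$-steps, and type $(1,0)$ is excluded. A route of type $(2,0)$ is *short*, and has *cost* $k^{-1-\theta/2}$. Every other route has cost $k^{-(1-\theta)(i-1)-10\theta j}$. Let $q(S)$ be the total cost of the routes with both ends in $S$.

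For distinct cells $y,z$ not adjacent in $H$, let $w(y,z)$ be $1/k$ times the number of common $\Gamma$-neighbours $x$ with $x\to y$ or $x\to z$. Let $w(S)$ be the sum of $w$ over such pairs in $S$.

Now set
$$F(S)=\lambda(S)+\tfrac\alpha{16}e(S)+q(S)+w(S).$$
For disjoint $S$ and $U$, write $F(S\mid U)=F(S\cup U)-F(U)$, and similarly for each summand. A set $U$ of cells is *closed* if
$$F(S\mid U)\le(1-\alpha/2)|S|\quad\text{for all $S$ disjoint from $U$.}$$
In particular, a closed set satisfies
$$\lambda(S\mid U)\le(1-\alpha/2)|S|,\qquad e(S\mid U)\le C|S|,\qquad q(S\mid U)\le|S|,\qquad w(S\mid U)\le|S|.\tag{3}$$
So each cell outside $U$ has at most $C$ neighbours in $U$, in $\Gamma\cup H$.

**Claim 3.3.** *We have $q(S)\le|S|$ for all $S$. The empty set and the set of all cells are closed. If $U$ is closed and $X\subseteq U$, then there is a closed $U'$ with $X\subseteq U'\subseteq U$ and $|U'|\le6|X|/\alpha$.*

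## 4 An Upper Bound for Planar Graphs

When speaking of colourings, we identify a set of cells with its union. Let
$$\mathcal V_U(f)=\mathbb E_\mu\mathrm{Var}_\mu(f\mid\sigma_U)$$
be the variance that remains once the colours on $U$ are known. The following lemma is one step of our recursion.

**Lemma 4.1.** *Every nonempty closed set $U$ contains a closed set $U'$ with $|U'|\le k^{-\delta/2}|U|$ such that, for all $f$,*
$$\mathcal V_{U'}(f)\le K\big(\mathcal V_U(f)+\mathcal E(f)\big).$$

We first deduce the upper bounds from it.

*Proof of Theorems 1.1 and 1.3.* Start from the set of all cells, for which $\mathcal V_U=0$. After at most $1+2\ln n/(\delta\ln k)$ applications of Lemma 4.1 we reach the empty set, for which $\mathcal V_\emptyset=\mathrm{Var}_\mu$. Therefore
$$\ln t_{\rm rel}\le C\Big(1+\frac\Delta{k\ln k}\Big)(\ln k+\ln n).$$
If $n\ge k/3$, both theorems follow from (1), since $\ln\Delta\le2\ln k$. If $n<k/3$, then $k$ exceeds three times the maximum degree of $G$, and Jerrum's coupling [12] gives mixing time $O(\log n)$. ∎

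### 4.1 The effect of the lower levels

Fix a closed set $U$, and let $W$ be the set of remaining cells. We need to know how the number of colourings of $W$ depends on the colours of $U$.

A *boundary condition* $\tau$ gives each vertex in $U$ one or two colours, which its neighbours in $W$ must avoid. It need not be proper. The *pattern* of a proper colouring of $G[x]$ is its partition of $x$ into colour classes. Permutations of the colours act transitively on the colourings of $x$ with a given pattern. Given patterns $p=(p_x)_{x\in W}$, let $Z(\tau,p)$ be the number of proper colourings of $W$ that have these patterns and are compatible with $\tau$.

Let the $\sigma_x$, for $x\in W$, be independent and uniform among the $Z_x$ colourings of $x$ with pattern $p_x$. Write $\mathbb E_x$ for expectation over $\sigma_x$ alone. For an edge $xy$ of $\Gamma$ with $x\in W$, let $I_{xy}$ indicate that no constraint between $x$ and $y$ is violated, and put
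$$m_{xy}=\mathbb E_xI_{xy},\qquad\psi_{xy}=I_{xy}/m_{xy}-1.$$
If $y\in W$, then by transitivity $m_{xy}=m_{yx}$ depends only on $p_x$ and $p_y$. Each vertex has a uniform colour, so
$$1-C/k\le m_{xy}\le1,\qquad\mathbb E_x\psi_{xy}=0,\qquad|\psi_{xy}|\le1,\qquad\mathbb E_x|\psi_{xy}|\le C/k.\tag{4}$$

Let $y,z$ be distinct $\Gamma$-neighbours of $x$, and suppose that each vertex of $y$ has one colour. Let $j_x$ be the probability, over $\sigma_x$, that a single class of $p_x$ conflicts with both $y$ and $z$. At most $\kappa_x(u,v)$ classes are adjacent to both $u$ and $v$. Hence $j_x\le\kappa_x(y,z)/k$, and $j_x=0$ unless $y$ and $z$ share a colour. Conflicts at two different classes have probability $O(k^{-2})$, and $\psi_{xy}=-(1-I_{xy})+O(1/k)$. It follows that
$$\mathbb E_x[\psi_{xy}\psi_{xz}]=j_x+O(k^{-2}),\qquad\mathbb E_x|\psi_{xy}\psi_{xz}|\le\kappa_x(y,z)/k+O(k^{-2}).\tag{5}$$

Call $x\in W$ a *main* cell if it has exactly two $\Gamma$-neighbours $y,z$ in $U$, and $yz\in H$. For such a cell set $\zeta_x=\mathbb E_x[\psi_{xy}\psi_{xz}]$. By (4), $|\zeta_x|\le C/k$ for every boundary condition. The next proposition says that all other corrections to $Z$ are small.

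**Proposition 4.2.** *We have $Z(\tau,p)>0$, and*
$$\ln Z(\tau,p)=\sum_{x\in W}\ln Z_x+\sum_{xy}\ln m_{xy}+\sum_{x\text{ main}}\zeta_x+\sum_{\mathbf c}\Phi_{\mathbf c}(\tau,p).\tag{6}$$
*The second sum is over edges of $\Gamma$ that meet $W$. Each $\Phi_{\mathbf c}$ depends only on the restriction of $(\tau,p)$ to a fixed set $\mathrm{supp}(\mathbf c)$ of cells. The matrix*
$$M(x,y)=\sum_{\mathbf c:\ x,y\in\mathrm{supp}(\mathbf c)}\max_{\tau,p}|\Phi_{\mathbf c}|$$
*satisfies*
$$\sum_yM(x,y)\le Ck^{-10\delta}\quad(x\in W),\qquad\sum_{x\in U}\sum_yM(x,y)\le Ck^{-9\delta}|U|.$$

The proof is in Appendix A. In particular, every proper colouring of $U$ extends to $G$.

### 4.2 Proof of Lemma 4.1

Let $g=\mathbb E_\mu[f\mid\sigma_U]$, a function on proper colourings of $U$. Since
$$\mathcal V_{U'}(f)=\mathcal V_U(f)+\mathcal V_{U'}(g),\tag{7}$$
our task is to bound $\mathcal V_{U'}(g)$. We do so in three stages, comparing it first with updates of blocks, then with updates of single cells, and finally with steps of the Glauber dynamics.

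#### 4.2.1 The block dynamics

Apply Claim 3.1(e) to $U$ with $t=k^\delta$. Let $X$ consist of the removed cells, together with all $x\in U$ for which $\sum_yM(x,y)>k^{-7\delta}$. By Proposition 4.2, $|X|\le Ck^{-\delta}|U|$. Let $U'$ be the closed set given by Claim 3.3. Then $|U'|\le k^{-\delta/2}|U|$.

Put $L=U\setminus U'$. The *blocks* are the components of $(\Gamma\cup H)[L]$. Each has at most $b=Ck^{2\delta}$ cells. Every row of $M$ indexed by $L\cup W$ has sum at most $k^{-7\delta}$. Hence the matrix
$$M^*=4M+CA/k,\quad\text{restricted to }L\cup W,$$
has norm at most $Ck^{-7\delta}$.

Condition on $\sigma_{U'}$, and consider the joint law of the block colourings $\sigma_B$ and the patterns $p_x$ for $x\in W$. No edge joins two blocks, so this law lives on a product space, with weight $Z(\sigma_U,p)$. No term $m_{xy}$ or $\zeta_x$ in (6) depends on two different blocks. Thus a mixed difference of $\ln Z$ in two coordinates is at most the sum of $M^*(x,y)$ over cells $x$ in the first coordinate and $y$ in the second. The resulting matrix has norm at most $b\|M^*\|\le1$. As $g$ does not depend on $p$, Lemma 2.2 gives
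$$\mathcal V_{U'}(g)\le2\sum_B\mathbb E\,\mathrm{Var}(g\mid\sigma_{U\setminus B},p).\tag{8}$$
By the same reasoning, Lemma 2.2 applies to the law of $p$ given any proper colouring of $U$.

#### 4.2.2 Paths within a block

Let $\tau$ be a proper colouring of $U$ and let $y\in L$. A *$y$-shift* of $\tau$ is a proper colouring $\tau'$ of $U$ that agrees with $\tau$ outside $y$ and uses, on $y$, none of the colours that $\tau$ uses there. This relation is symmetric, and $\tau$ has at most $k^r$ $y$-shifts. Define
$$\mathcal D_y(\tau)=\sum_{\tau'\text{ a $y$-shift of }\tau}(g(\tau)-g(\tau'))^2.$$

**Claim 4.3.** *Let $\nu$ be the law of $\sigma_B$ given $\sigma_{U\setminus B}$ and $p$. Then $\mathrm{Var}_\nu g\le K\sum_{y\in B}\mathbb E_\nu\mathcal D_y$.*

*Proof.* We describe $\nu$, choose an order in which to recolour the cells of $B$, and then bound the congestion of the resulting paths.

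*The measure.* For $y\in B$, let $\pi_y$ be the law on proper colourings of $G[y]$ that is proportional to the product of $m_{xy}$ over the neighbours $x\in W$ of $y$. It is invariant under permutations of the colours. Let $\pi=\bigotimes_{y\in B}\pi_y$.

For an edge $yz$ of $H[U]$, let $J_{yz}$ be the sum of $j_x$ over the main cells $x$ with neighbours $y,z$. Then
$$0\le J_{yz}\le\lambda(y,z)\ln k,\qquad\sum_zJ_{yz}\le C\Delta/k,$$
and $J_{yz}=0$ unless $y$ and $z$ share a colour. For $T\subseteq B$, let $J_T$ be the sum of $J_{yz}$ over the edges that meet $T$. These edges lie within $B\cup U'$. By (5) and (6),
$$\nu(\sigma)\propto\mathbf 1[\sigma\text{ is proper given }\sigma_{U'}]\;\pi(\sigma)\,e^{J_B(\sigma)+\mathrm{err}(\sigma)},\tag{9}$$
where $|\mathrm{err}|\le\sum_{y\in B}M(y,y)+Cb\Delta/k^2\le1$.

*The order.* We split $B$ into pieces $S_1,S_2,\dots$, each of at most $C$ cells, such that
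$$\lambda(T\mid U'\cup S_{i+1}\cup S_{i+2}\cup\cdots)\le(1-\alpha/4)|T|\quad\text{for all }T\subseteq S_i.\tag{10}$$
By Claim 3.1(e), there is $Y\subseteq B$ with $|Y|\le\alpha|B|/5$ such that the components of $H[B\setminus Y]$ have size at most $C$. Choose $Y^*$ with $Y\subseteq Y^*\subseteq B$ to maximise $\lambda(Y^*\mid U')-(1-\alpha/4)|Y^*|$. The maximum is at least $-|Y|$. Since $U'$ is closed, it is at most $-\alpha|Y^*|/4$. So $|Y^*|<|B|$, and we let $S_1$ be a component of $H[B\setminus Y^*]$. The $H$-neighbours of $S_1$ in $B\setminus S_1$ all lie in $Y^*$, so the maximality of $Y^*$ gives (10) for $i=1$. Now repeat with $B\setminus S_1$.

List the cells of $B$ as $y_1,\dots,y_s$, piece by piece. We claim that for each initial segment $T$, and any colours outside $T$,
$$\mathbb E_{\pi_T}e^{J_T}\le K,\tag{11}$$
where $\pi_T=\bigotimes_{y\in T}\pi_y$. An incomplete piece adds at most $C\Delta/k$ to $J_T$, so we may assume that $T$ is a union of pieces. Summing (10) then gives $\lambda(T'\mid U'\cup(B\setminus T))\le(1-\alpha/4)|T'|$ for all $T'\subseteq T$.

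Consider the edges of $H[U]$ that meet $T$. There are at most $Cb$ of them, by (3) for $U'$. Call such an edge *active* if its ends share a colour. Identify all cells outside $T$ to one vertex, and take a spanning forest $\mathcal T$ of the active edges. Apply the last inequality to the component of the identified vertex, and (2) to the other components. This gives $e^{J_T}\le k^{(1-\alpha/4)|\mathcal T|}$. A given forest is active with probability at most $(r^2/k)^{|\mathcal T|}$, as we see by exposing each tree outwards from a root (the identified vertex, if present). Summing over forests,
$$\mathbb E_{\pi_T}e^{J_T}\le\exp(Cb\,k^{-\alpha/4})\le2,$$
which proves (11).

*The paths.* Let $\sigma,\sigma'\sim\nu$ and $\xi\sim\pi$ be independent. Call $\xi$ *fresh for $\sigma$* if it uses disjoint sets of colours on distinct cells, and avoids all colours appearing in $\sigma$ or on the $\Gamma$-neighbours of $B$ in $U'$. For each $\sigma$ this fails with probability at most $Cb^2/k\le1/4$. So $\xi$ is fresh for both $\sigma$ and $\sigma'$ with conditional probability at least $1/2$, and
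$$\mathrm{Var}_\nu g=\tfrac12\mathbb E(g(\sigma)-g(\sigma'))^2\le4\,\mathbb E\big[(g(\sigma)-g(\xi))^2;\ \xi\text{ fresh for }\sigma\big].$$

Let $\sigma^i$ agree with $\xi$ on $T=\{y_1,\dots,y_i\}$ and with $\sigma$ elsewhere. If $\xi$ is fresh, every $\sigma^i$ is proper and $\sigma^{i-1}$ is a $y_i$-shift of $\sigma^i$. For a proper $\eta$, (9) and (11) show that $\nu(\eta_T\mid\eta_{B\setminus T})\ge\pi_T(\eta_T)/K$. Hence
$$\Pr[\sigma^i=\eta,\ \xi\text{ fresh}]\le\nu(\eta_{B\setminus T})\,\pi_T(\eta_T)\le K\nu(\eta).$$
Cauchy–Schwarz along the path $\sigma^0,\dots,\sigma^s$ now gives $\mathrm{Var}_\nu g\le4sK\sum_i\mathbb E_\nu\mathcal D_{y_i}$. ∎

#### 4.2.3 From shifts to Glauber steps

A shift may be blocked by the colours in $W$. We perform it only in those colourings of $W$ where it is not blocked, and charge the resulting bias to $\mathcal V_U(f)$.

**Claim 4.4.** $\sum_{y\in L}\mathbb E_\mu\mathcal D_y\le K(\mathcal V_U(f)+\mathcal E(f))$.

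*Proof.* Fix a proper colouring $\tau$ of $U$. A subscript $\tau$ will denote conditioning on $\sigma_U=\tau$. For a $y$-shift $\tau'$, let $h_{\tau'}$ indicate that the colouring of $W$ is also compatible with $\tau'$. Then
$$\mathbb E_\tau[h_{\tau'}\mid p]=Z(\tau\cup\tau',p)/Z(\tau,p),$$
where $\tau\cup\tau'$ gives each vertex of $y$ both of its colours. In (6), this modification affects at most $C\Delta$ of the terms $\ln m_{xy}$ and $\zeta_x$, each by $O(1/k)$. It changes the last sum by at most $2M(y,y)$. Therefore
$$\mathbb E_\tau h_{\tau'}\ge1/K.\tag{12}$$

Choose one $y$-shift for each $y\in L$ that has any, and call its indicator $h_y$. We bound the variance of $h=\sum_ya_yh_y$ for real numbers $a_y$. We use twice that $|s-t|\le|\ln s-\ln t|$ for $s,t\in(0,1]$.

For $y\ne z$, the logarithms of $\mathbb E_\tau[h_yh_z\mid p]$ and $\mathbb E_\tau[h_y\mid p]\,\mathbb E_\tau[h_z\mid p]$ differ by a mixed difference of $\ln Z$ in $y$ and $z$. So by (6),
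$$|\mathrm{Cov}_\tau(h_y,h_z\mid p)|\le4M(y,z)+\frac Ck\,\#\{\text{main cells with neighbours }y,z\}.$$
The conditional covariance matrix thus has absolute row sums at most $C\Delta/k$, which gives $\mathrm{Var}_\tau(h\mid p)\le K\|a\|^2$.

Similarly, changing one pattern $p_x$ changes $\mathbb E_\tau[h_y\mid p]$ by at most $M^*(x,y)$. Lemma 2.2 for the law of $p$ gives
$$\mathrm{Var}_\tau\big(\mathbb E_\tau[h\mid p]\big)\le2\sum_{x\in W}\Big(\sum_yM^*(x,y)|a_y|\Big)^2\le2\|a\|^2.$$

Altogether $\mathrm{Var}_\tau h\le K\|a\|^2$. Taking $a_y=\mathrm{Cov}_\tau(f,h_y)$ and applying Cauchy–Schwarz to $\|a\|^2=\mathrm{Cov}_\tau(f,h)$, we get $\|a\|^2\le K\,\mathrm{Var}_\tau f$. We may choose for each $y$ the shift with the largest $|a_y|$, and there are at most $k^r$ shifts. Hence
$$\sum_{y\in L}\sum_{\tau'}\mathrm{Cov}_\tau(f,h_{\tau'})^2\le K\,\mathrm{Var}_\tau f.\tag{13}$$

Now let $\omega$ be uniform on the set $\mathcal A$ of proper colourings of $W$ compatible with both $\tau$ and $\tau'$. Then
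$$g(\tau)-g(\tau')=-\frac{\mathrm{Cov}_\tau(f,h_{\tau'})}{\mathbb E_\tau h_{\tau'}}+\frac{\mathrm{Cov}_{\tau'}(f,h_\tau)}{\mathbb E_{\tau'}h_\tau}+\mathbb E_\omega\big[f(\tau,\omega)-f(\tau',\omega)\big].$$
We square each of the three terms, multiply by $\mu(\tau)$, and sum over $y,\tau,\tau'$. By (12),
$$\mu(\tau)\le K|\mathcal A|/|\Omega|\le K\mu(\tau').$$
So the first two terms contribute at most $K\mathcal V_U(f)$, by (12), (13) and the symmetry of shifts. The third contributes at most
$$\frac K{|\Omega|}\sum_{y,\tau,\tau'}\sum_{\omega\in\mathcal A}\big(f(\tau,\omega)-f(\tau',\omega)\big)^2.$$
As $\tau$ and $\tau'$ use disjoint colours on $y$, recolouring the vertices of $y$ one at a time is a path of at most $r$ Glauber steps. Each step lies on at most $k^{2r}$ of these paths. The last display is therefore at most $K\mathcal E(f)$. ∎

Lemma 4.1 follows from (7), (8) and Claims 4.3 and 4.4. ∎

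**Remark 4.5.** The constants $2$ and $\frac13$ enter only through Proposition 3.2. Everything after it uses just admissibility, (2), and $k\le\Delta\le k^{1+\delta}$.

## 5 A Lower Bound

*Proof of Theorem 1.2.* Subdivide each face of the octahedron into $\ell^2$ triangles in the standard way. The resulting planar triangulation $T$ has maximum degree 6, and its dual $T^*$ is cubic. Form $G$ by replacing each edge of $T$ with $m=\lceil k(\frac13\ln k+4)\rceil$ paths of length two.

Then $G$ is bipartite and planar, satisfies the degree and codegree bounds, and has $n=\Theta_k(\ell^2)$ vertices. It is 2-degenerate, so the dynamics is ergodic for $k\ge4$ [4].

The marginal of $\mu$ on $V(T)$ is the ferromagnetic Potts measure in which each monochromatic edge has weight
$$1+\beta=\Big(\frac{k-1}{k-2}\Big)^m\ge e^{m/k}.$$
Thus $\beta\ge50k^{1/3}$. The Edwards–Sokal coupling [5] provides a random set $\omega$ of monochromatic edges of $T$, with weight $\beta^{|\omega|}k^{\mathrm{comp}(\omega)}$, where $\mathrm{comp}$ counts components. By Euler's formula, the set $\omega^*$ of duals of the other edges has weight proportional to $(k/\beta)^{|\omega^*|}k^{\mathrm{comp}(\omega^*)}$.

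Consider a connected subgraph of $T^*$ with $s$ vertices and $j$ edges, so that $s-1\le j\le3s/2$. By deleting its edges, we see that it is a component of $\omega^*$ with probability at most
$$(k/\beta)^jk^{1-s}\le k\,50^{1-s}.$$
At most $(3e)^s2^{3s/2}\le24^s$ such subgraphs contain a given vertex. So, except with probability $\rho=O(k\ell^22^{-\ell/3})$, all components of $\omega^*$ have fewer than $\lfloor\ell/3\rfloor$ vertices.

Two adjacent faces of the octahedron form an $\ell\times\ell$ rhombus. Take two disjoint horizontal strips in it, each of height $\lfloor\ell/3\rfloor$. Say that a colouring has *phase* $c$ if $T$ contains three paths of colour $c$: one crossing the rhombus from top to bottom, and one crossing each strip from left to right. If all components of $\omega^*$ are small, then by planar duality $\omega$ contains three such crossings. They intersect, and so have the same colour. Hence a random colouring has a phase with probability at least $1-\rho$.

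A vertical crossing meets both horizontal crossings. Colourings with different phases therefore differ on at least two vertices. Let $f$ be the indicator of phase 1. Every transition that leaves phase 1 enters a colouring with no phase, so $\mathcal E(f)\le n\rho$. By symmetry, $\mathrm{Var}_\mu f\ge1/(4k)$ for large $\ell$. Thus $t_{\rm rel}\ge1/(4kn\rho)$, and (1) completes the proof. ∎

## 6 Open Problems

Our exponent in Theorem 1.1 grows as $\epsilon\to0$, and we have not tried to optimise it. Must it grow? In this range, complete trees require only about $n^{2-\epsilon}$ single-site steps [20].

Theorem 1.3 stops at $\Delta=k^{1+\delta}$. How far can it be extended when there are no 4-cycles? The long routes in our expansion cease to be summable near $\Delta=k^2$, so this is a natural target.

Finally, the constant 2 reflects the fact that few cells are adjacent to the same three vertices. What replaces it in minor-closed classes that contain $K_{3,t}$ for all $t$?

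## A The Loop Expansion

This appendix proves Proposition 4.2. We use the notation of Section 4.1, and put $a=\alpha/20$.

### A.1 Polymers

By the definition of $\psi$,
$$Z(\tau,p)=\prod_{x\in W}Z_x\prod_{xy}m_{xy}\cdot\Xi,\qquad\Xi=\mathbb E\prod_{xy}(1+\psi_{xy}).$$
Expand the last product as a sum over sets of edges. Split each set into components, where two edges are joined if they share an end in $W$. The expectation factorises over components, and a component $\gamma$ has weight $\zeta(\gamma)=\mathbb E\prod_{xy\in\gamma}\psi_{xy}$.

Suppose that $\gamma$ has a bridge once all of $U$ is identified to a single vertex. Take a side of the bridge that avoids $U$, and let $x$ be the end of the bridge on that side. Integrating out the other cells on that side leaves a function of $\sigma_x$ that is invariant under permutations of the colours. By transitivity this function is constant. Then (4) gives $\zeta(\gamma)=0$.

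A *polymer* is a component with no such bridge. Let $V(\gamma)$ be the set of its ends in $W$, and let $|\gamma|=|V(\gamma)|$. Then $\Xi$ is the sum of $\prod\zeta(\gamma)$ over families of polymers with disjoint sets $V(\gamma)$. A polymer is *free* if it has no end in $U$. It is *main* if it consists of the two edges joining a main cell to $U$. Set
$$\bar\zeta(\gamma)=\max_{\tau,p}|\zeta(\gamma)|,\qquad\hat\zeta(\gamma)=e^{2a|\gamma|}\,\bar\zeta(\gamma).$$

**Lemma A.1.** *(i) For each $x^*\in W$, the sum of $\hat\zeta(\gamma)$ over polymers with $x^*\in V(\gamma)$ is at most $k^{-10\delta}$.*

*(ii) The sum of $\hat\zeta(\gamma)$ over polymers that are neither free nor main is at most $k^{-10\delta}|U|$.*

We first show how this implies the proposition.

*Proof of Proposition 4.2.* We use the Kotecký–Preiss theorem [14] in the following form [6, Theorem 5.4]. Suppose that $|\zeta(\gamma)|\le\varpi(\gamma)$ for all $\gamma$, and that for some $a_0>0$ and every $\gamma$,
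$$\sum_{\gamma':\,V(\gamma')\cap V(\gamma)\ne\emptyset}\varpi(\gamma')e^{a_0|\gamma'|}\le a_0|\gamma|.$$
Then $\Xi>0$, and $\ln\Xi$ is the absolutely convergent sum of $\Phi_{\mathbf c}=\phi(\mathbf c)\prod_i\zeta(\gamma_i)$ over finite sequences $\mathbf c=(\gamma_1,\dots,\gamma_j)$. Here $\phi$ is the Ursell function, which is symmetric, is independent of the weights, and equals 1 when $j=1$. Moreover, for each $\gamma_1$,
$$\sum_{j\ge2}j\sum_{\gamma_2,\dots,\gamma_j}|\phi(\mathbf c)|\prod_{i\ge2}\varpi(\gamma_i)\le e^{a_0|\gamma_1|}-1.\tag{14}$$

By Lemma A.1(i), the hypothesis holds with $\varpi(\gamma)=e^{a|\gamma|}\bar\zeta(\gamma)$ and $a_0=k^{-10\delta}\le a$. The sequences consisting of one main polymer give the terms $\zeta_x$ in (6). All other sequences make up the last sum.

Let $\mathrm{supp}(\mathbf c)$ be the set of all ends of edges in $\mathbf c$. By (3), it has size at most $C\sum_i|\gamma_i|$. Hence
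$$|\mathrm{supp}(\mathbf c)|^2\max|\Phi_{\mathbf c}|\le C|\phi(\mathbf c)|\prod_i\varpi(\gamma_i).$$
For $x\in W$, (14) bounds the row sum of $M$ at $x$ by $C\sum_{\gamma:\,x\in V(\gamma)}\hat\zeta(\gamma)\le Ck^{-10\delta}$.

A sequence whose support meets $U$ contains a polymer that is not free. There are at most $r\Delta|U|$ main polymers, each with $\varpi\le C/k$, and they count only in sequences with $j\ge2$. So (14) and Lemma A.1(ii) give
$$\sum_{x\in U}\sum_yM(x,y)\le Ck^{-10\delta}|U|+C\frac\Delta k|U|(e^{a_0}-1)\le Ck^{-9\delta}|U|.\qquad∎$$

The rest of this appendix proves Lemma A.1. We begin with two reductions.

First, free polymers are also polymers for the closed set $\emptyset$, with the same weights. So when treating free polymers we take $U=\emptyset$. Otherwise we consider only polymers that are not free.

Second, in (ii) we may assume $|\gamma|\ge2$. Indeed, by (3) and (4), the polymers with $V(\gamma)=\{x\}$ have total weight at most $C/k$. By Claim 3.1(c) and (d), at most $Ck^{1-\theta}|U|$ cells that are not main carry such a polymer. Their total contribution is at most $Ck^{-\theta}|U|$.

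### A.2 The skeleton of a polymer

A *clump* of $\gamma$ is a component of $H[V(\gamma)]$. It is *anchored* if it has an $H$-neighbour in $U$. We grow a set $S\subseteq V(\gamma)$, the *skeleton*, by moves of two kinds.

* A *pendant move* follows an edge of $H$ from a cell of $S$ to a cell of $W$, and adds that cell. It costs $k^{-10\theta}$.
* A *route move* follows a route from $S$ to $S\cup U$ whose interior lies in $W$, and adds the interior. It has the cost of the route.

In case (i) we start from $S=\{x^*\}$ and add the rest of its clump by pendant moves. In case (ii) we start from $S=\emptyset$, and the first move is a route with both ends in $U$.

Suppose that $S$ is a union of clumps, and that $x_0x_1$ is an edge of $\gamma$ with $x_0\in S\cup U$ and $x_1\in V(\gamma)\setminus S$. We *extend* this edge to a route as follows. Identify $S\cup U$ to one vertex, and each other clump to one vertex. The edge is still not a bridge, so it lies on a cycle. Follow that cycle, crossing each clump along a path of $H$-steps. If an anchored clump is reached, finish instead by $H$-steps through that clump and into $U$.

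After each route we complete the clumps that it visited, by pendant moves. The product of the costs of the route and these pendant moves has one factor for each visited clump. For a clump of $t$ cells, that factor is
$$k^{-(1-\theta)-10\theta(t-1)}\ \text{ if it is not anchored},\qquad k^{-10\theta t}\ \text{ if it is anchored}.\tag{15}$$
There is a further factor $k^{-3\theta/2}$ if the route is short.

Let $\gamma^+$ be the graph on $V(\gamma)$ formed by the edges of $\gamma$ and of $H$. While $\gamma^+-S$ has a component $D$ with at least two cells, we perform a *round*. Choose an edge $x_0x_1$ of $\gamma$ from $S$ to $D$ (from $U$ to $D$ in the first round of case (ii)), and extend it. We use this route unless it is short and the clump of $x_1$ is a single cell.

In that exceptional case, $\gamma$ has an edge $x_1x_2$ inside $D$. Extend it with respect to $S\cup\{x_1\}$. If this second route is not short, use both routes. If it is a short route $x_1x_2x_3$, then $x_3\ne x_1$ because $\Gamma$ is simple. We then use the single route $x_0x_1x_2x_3$, of type $(3,0)$.

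A round uses at most one short route, and if it does, it adds at least two cells. Hence:

> The number of short routes is at most half the number of cells added in rounds. (16)

When the process stops, we call the cells of $V(\gamma)\setminus S$ *passive*. All edges of $\gamma$ at a passive cell go to $S\cup U$. There are at least two of them, and at least one goes to $S$. In particular, a free polymer has $|S|\ge2$.

### A.3 Polymers with a given skeleton

Let $\iota=1$ when we treat free polymers, and $\iota=0$ otherwise.

**Claim A.2.** *The sum of $\hat\zeta(\gamma)$ over polymers with skeleton $S$ is at most*
$$C^{|S|}\,k^{\,\iota-|S|+(1+\alpha/5)\lambda(S\mid U)}.$$

*Proof.* Take a spanning tree of $\gamma$ on $V(\gamma)$. If $\gamma$ is free, root it in $S$. Otherwise add one edge of $\gamma$ to $U$ and root it there. At most $|S|$ passive cells have a child, since their children lie in $S$.

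We bound $\mathbb E\prod|\psi_{xy}|$ as follows. First integrate each childless passive cell that has exactly two edges in $\gamma$, using (5). This applies because one of its two neighbours is in $W$. Then bound all remaining non-tree edges by 1. Finally integrate the other cells from the leaves upwards, gaining $C/k$ for each tree edge by (4). Since $\kappa_x(y,z)\ge1$ when $x$ is adjacent to $y$ and $z$, we obtain
$$\bar\zeta(\gamma)\le C^{|S|}k^{\iota-|S|}\prod_{x\text{ passive}}\frac{\beta_x}k.$$
Here $\beta_x=e^a\kappa_x(y,z)$ if the edges of $\gamma$ at $x$ are exactly $xy$ and $xz$, and $\beta_x=C$ otherwise.

By (3), there are at most $C^{|S|}$ choices for the edges of $\gamma$ within $S\cup U$. It remains to sum over the passive cells and their edges. This sum is at most a product, over $x\in W\setminus S$, of 1 plus the sum of $e^{2a}\beta_x/k$ over the possible edge sets at $x$. Let $N_x$ be the set of $\Gamma$-neighbours of $x$ in $S\cup U$, so that $|N_x|\le d_S(x)+C$. Only cells with $|N_x|\ge2$ and $d_S(x)\ge1$ matter.

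**Case 1: $d_S(x)\ge3$.** The factor is at most $2^{|N_x|}$. By Claim 3.1(c), these factors have product at most $C^{|S|}$.

**Case 2: $N_x=\{y,z\}$ with $yz\in H$.** The factor is at most $\exp(e^{3a}\kappa_x(y,z)/k)$. As $e^{3a}\le1+\alpha/5$, the product is at most $k^{(1+\alpha/5)\lambda(S\mid U)}$.

**Case 3: all other cells.** The factor is at most $1+C/k$, so it suffices to show that there are at most $Ck|S|$ such cells. Suppose that $N_x$ contains distinct $y\in S$ and $z$ with $yz\notin H$. If $y\to x$, there are at most $8|S|$ possibilities for $x$. If $x\to y$, there are at most $k\,w(S\mid U)\le k|S|$. If there is no such pair, then $|N_x|\ge3$, and $N_x$ lies within the union of $S$ and its $H$-neighbours. By Claim 3.1(b) and (c), this leaves at most $Ck^{2\theta}|S|$ cells. ∎

### A.4 Summing over skeletons

For each set $S$ that occurs as a skeleton, fix one list of moves from Section A.2 that produces it. Let $c(S)$ be the product of their costs.

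We first compare $c(S)$ with the bound in Claim A.2. The quantity $k^{-|S|+(1+\alpha/5)\lambda(S\mid U)}$ factorises over the clumps in $S$. Recall that $\alpha/4=25\theta$. By (2) and (3), a clump of $t$ cells contributes at most
$$k^{-1-25\theta(t-1)}\ \text{ if it is not anchored},\qquad k^{-25\theta t}\ \text{ if it is anchored}.$$
In both cases this is at most $k^{-\theta t}$ times the factor in (15).

In case (i), the clump of $x^*$ costs $k^{-10\theta(t-1)}$. Its contribution, including the factor $k^\iota$, is at most $k^{-\theta(t-\iota)}$ times this cost. By (16), short routes cancel at most three quarters of the gain made in the rounds. Since $|S|\ge2$ when $\iota=1$, we conclude that
$$\sum_{\gamma\text{ with skeleton }S}\hat\zeta(\gamma)\le C^{|S|}k^{-\theta|S|/8}\,c(S).\tag{17}$$

We now sum $c(S)$ by interpreting it as a probability. Declare each possible move open, independently, with probability equal to its cost. In case (i), let the seed be $\{x^*\}$. In case (ii), let the seed be the interior of a random route with both ends in $U$ and interior in $W$, each such route being chosen with probability equal to its cost divided by $|U|$. These probabilities sum to at most 1 by Claim 3.3, and with the remaining probability the seed is empty. Let $\hat S$ be the set obtained from the seed by applying open moves for as long as possible.

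We have $\hat S=S$ if the seed is the right one, the other moves in our list are open, and all further moves available from $S$ are closed. The moves available from $S$ have total cost at most
$$q(S\mid U)+k^{-8\theta}|S|\le2|S|,$$
by (3) and Claim 3.1(b). Each cost is at most $1/2$. So $\Pr[\hat S=S]$ is at least $e^{-4|S|}c(S)$ in case (i), and at least $e^{-4|S|}c(S)/|U|$ in case (ii).

These events are disjoint. Hence $\sum_Se^{-4|S|}c(S)$ is at most 1 in case (i) and at most $|U|$ in case (ii). With (17), this bounds the two sums in Lemma A.1 by $Ck^{-\theta/8}$ and $Ck^{-\theta/8}|U|$. Since $\theta/8>10\delta$, the lemma follows. ∎

## B Proofs from Section 3

### B.1 A criterion for admissibility

**Claim B.1.** *Suppose that each cell has at most $r$ vertices and is connected by the strong pairs inside it. Suppose also that every set $S$ of cells spans at most $4r|S|$ edges of $\Gamma$. Then each cell meets at most $k^{2\theta}$ strong pairs, and the partition is admissible.*

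*Proof.* A *connector* for a strong pair $uv$ is a cell that is adjacent to both $u$ and $v$ and contains neither. Each strong pair has at least $k^{1-\theta}/(2r)$ connectors.

Fix $u$, and let $T$ be the set of cells containing a vertex that forms a strong pair with $u$. Together with the at most $\Delta$ cells adjacent to $u$, the set $T$ spans at least $|T|k^{1-\theta}/(4r)$ edges of $\Gamma$. It spans at most $4r(|T|+\Delta)$. Hence $|T|\le Ck^{\theta+\delta}$, which gives the first assertion.

Next let $\mathcal L$ be a set of strong pairs, let $T$ be the set of cells containing their ends, and let $X$ be the set of their connectors. As before,
$$|T|k^{1-\theta}/(4r)\le4r(|T|+|X|).$$
Since $|T|\ge k^{-2\theta}|\mathcal L|$, we get $|X|\ge k^{1-3\theta}|\mathcal L|/C\ge N|\mathcal L|$. By Hall's theorem, we can assign $N$ connectors to each strong pair so that no cell is assigned twice. Let $D_i$ consist of the $i$-th connector of every strong pair.

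Fix $i$. Call $x\in D_i$ a *child* of the cell $y$ if the pair to which $x$ is assigned lies inside $y$. Each cell has at most one parent, and cells outside $D_i$ have none. Let $uv$ be a strong pair whose ends lie outside the cells of $D_i$, and let $x\in D_i$ be its connector. The parent of $x$, if there is one, is outside $D_i$. So $x$ and its descendants form a tree within $D_i$, and the trees belonging to different such pairs are disjoint.

The union of the cells in this tree is connected in $G$, by induction from the leaves. Indeed, each cell is connected by strong pairs, and the ends of each such pair are both adjacent to a child. Thus the strong pairs that survive the deletion of $D_i$ are joined by internally disjoint paths of $G$ through the deleted cells. What remains of $G^+$ is therefore a minor of $G$, and is planar. ∎

### B.2 Proof of Claim 3.1

Cells are connected in $G^+$, so $(\Gamma\cup H)-D_i$ is planar for each $i$. Any $j$ given cells all avoid $D_i$ for at least $N-j$ values of $i$.

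(a) Averaging over $i$ gives $(1-2/N)\,e(S)\le3|S|$. So $\Gamma$ is 8-degenerate, which gives the orientation. Write $A=A_++A_+^{\mathsf T}$ accordingly. Then $A_+$ has row sums at most 8 and column sums at most $r\Delta$, so $\|A\|\le2\sqrt{8r\Delta}$.

(b) This follows from (a) and Claim B.1.

(c) Cells in $S$ contribute at most $8|S|$. For each $x\notin S$ with $d_S(x)\ge3$, designate three of its neighbours in $S$. For a given $i$, keep the cells $x$ such that $x$ and its designated neighbours avoid $D_i$, together with their edges to $S\setminus D_i$. This is a planar bipartite graph in which one side has degrees at least 3. Its number $j$ of edges satisfies $j\le2(|S|+j/3)$, so $j\le6|S|$. Each edge is kept for at least $N-5$ values of $i$, and the bound follows.

(d) At most $|S|$ of these cells lie in $S$. For each pair that is the neighbourhood in $S$ of some cell outside $S$, choose one such cell. The chosen paths form a subdivided graph on $S$, so averaging over $i$ shows that there are at most $4|S|$ such pairs. Two cells that are not adjacent in $H$ have at most $r^2k^{1-\theta}$ common $\Gamma$-neighbours.

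(e) Remove a set $D_i\cap S$ of size at most $|S|/N$, and apply Lemma 2.1 with $2t$ in place of $t$. ∎

### B.3 Proof of Proposition 3.2

By Claim B.1, the partition into singletons is admissible. Under the hypothesis of Theorem 1.3 it already satisfies (2). Indeed, averaging over $i$ shows that $H[S]$ has at most $3(|S|-1)/(1-2/N)$ edges, and each has $\lambda\le\frac13-\epsilon$.

Now suppose that $\Delta=(2-\epsilon)k\ln k$. Among the admissible partitions in which every cell $x$ satisfies
$$\sum_{\{u,v\}\subseteq x}\kappa(u,v)\ge(1-\alpha)(|x|-1)\,k\ln k,\tag{18}$$
choose one with as few cells as possible. The partition into singletons shows that there is one.

Any three vertices are all adjacent to at most seven common cells. To see this, take two indices $i$ for which $D_i$ avoids the cells containing the three vertices. For each of them, planarity allows at most two common cells that lie outside $D_i$ and contain none of the three vertices. Every cell avoids one of these two sets $D_i$, and at most three cells contain one of the vertices.

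It follows that, for a vertex $u$ and a set $T$ of other vertices,
$$\sum_{v\in T}\kappa(u,v)\le\Delta+7r|T|^3.\tag{19}$$
Indeed, a cell $x$ adjacent to at most one vertex of $T$ contributes at most $\deg_x(u)$. At most $7|T|^2$ other cells are adjacent to $u$, and each contributes at most $r|T|$.

Suppose that (2) fails, and let $S$ be a minimal set for which it fails. Then $|S|\ge2$ and $H[S]$ is connected. Let $y$ be the union of the cells in $S$. Let $\Sigma$ be the sum of $\kappa(u,v)$ over the pairs in $y$ that lie in the same cell or in cells adjacent in $H$. By (18) and the failure of (2),
$$\Sigma\ge(1-\alpha)(|y|-1)\,k\ln k.$$
Each vertex is in at most $k^{3\theta}$ of these pairs, by Claim 3.1(b). So (19) gives
$$\Sigma\le\tfrac12|y|\,(\Delta+7rk^{9\theta})\le(1-2\alpha)|y|\,k\ln k.$$
Together these imply $|y|\le1/\alpha\le r$.

Merge the cells of $S$ into the single cell $y$. This cannot decrease any $\kappa(u,v)$, because the minimum of two sums is at least the sum of the minima. So (18) holds for every cell, and every cell is connected by strong pairs. A set $S'$ of new cells comes from at most $r|S'|$ old cells, so it spans at most $4r|S'|$ edges of the new graph $\Gamma$. By Claim B.1 the new partition is admissible. It has fewer cells, which is a contradiction. ∎

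### B.4 Proof of Claim 3.3

We first bound $q$. Let $R$ be $k^{-10\theta}$ times the adjacency matrix of $H$, and let $\bar R=\sum_{j\ge0}R^j$. By Claim 3.1(b), the symmetric matrix $\bar R-I$ has row sums at most $2k^{-8\theta}$. Recall that $\|A\|^2\le Ck^{1+\delta}$. The routes with both ends in $S$ fall into four groups.

* Short routes cost at most $k^{-1-\theta/2}\|A\|^2|S|\le Ck^{\delta-\theta/2}|S|$.
* Routes with $i\ge3$ cost at most $\sum_{i\ge3}k^{-(1-\theta)(i-1)}\|A\bar R\|^i|S|\le k^{-1/4}|S|$.
* Routes with $i=2$ and $j\ge1$ cost at most $k^{\theta-1}\|A\bar RA\bar R-A^2\|\,|S|\le Ck^{\delta-7\theta}|S|$.
* Routes with $i=1$ cost $\mathbf 1_S^{\mathsf T}A\varphi$, where $\varphi=(\bar R-I)\mathbf 1_S$. Splitting the edges of $\Gamma$ by their orientation bounds this by $8|S|\,\|\varphi\|_\infty+8\|\varphi\|_1\le32k^{-8\theta}|S|$.

Hence $q(S)\le k^{-\theta/4}|S|$.

A cell $x$ with $d_S(x)\ge3$ contributes at most $8d_S(x)/k$ to $w(S)$. So Claim 3.1(c) and (d) give $w(S)\le Ck^{-\theta}|S|$. Combining these bounds with (2) and Claim 3.1(a), we obtain
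$$F(S)\le(1-2\alpha/3)|S|\quad\text{for all }S.\tag{20}$$
Thus $\emptyset$ is closed. The set of all cells is closed trivially.

Given a closed $U$ and $X\subseteq U$, choose $U'$ with $X\subseteq U'\subseteq U$ to maximise $F(U')-(1-\alpha/2)|U'|$. The maximum is at least $-|X|$, and by (20) it is at most $-\alpha|U'|/6$. So $|U'|\le6|X|/\alpha$.

Finally, $F$ is a sum of nonnegative weights on the pairs and single cells in its argument. Hence $F(S\mid U)$ is increasing in $U$. For $S$ disjoint from $U'$, it follows that
$$F(S\mid U')\le F(S\cap U\mid U')+F(S\setminus U\mid U)\le(1-\alpha/2)|S|.$$
The first term is bounded by the maximality of $U'$, and the second because $U$ is closed. So $U'$ is closed. ∎
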